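\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\UU}{\mathcal{U}}

\begin{document}

\title{Synthesis of Successful Teams of Actuator Attackers:\\ The Decidable Sensor Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin et al.\ characterized when a covert actuator attacker that eavesdrops on control commands can reach damage. They assumed that the supervisor and the attacker are normal, and that the attacker has no sensor that the supervisor lacks. We drop these assumptions and consider teams of eavesdropping attackers with disjoint sets of attackable events. The existence of a successful team is characterized by a single attack string. We then fix the \emph{architecture}, that is, the sets of events that the individual attackers observe and the supervisor does not, leave everything else to the input, and classify all architectures. Against normal supervisors, attackability is PSPACE-complete if the architecture avoids two explicit patterns, and undecidable otherwise. Against arbitrary supervisors, it is decidable if and only if the sets form a chain, and it is EXPSPACE-complete when the chain is part of the input. For teams in which every member can attack some event, we also determine which attack constraints guarantee a supremal successful team whenever a successful team exists.
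\end{abstract}

\section{Introduction}

An actuator attack on a supervised discrete-event system overwrites control commands on their way to the plant~\cite{CWKL}. Lin, Thuijsman, Zhu, Ware, Su and Reniers~\cite{Source} asked when an attacker that also reads these commands can reach damage without risking earlier discovery. Their main theorem says that this is possible exactly when there is an \emph{attack pair}. From it they obtain a supremal successful attacker by a subset construction. The theorem has three restrictions: the supervisor and the attacker are normal, the attacker has no private sensors, and there is only one attacker. Removing each of them is proposed in~\cite{Source} as future work.

Later work proceeds by reduction to supervisor synthesis. Lin, Zhu and Su~\cite{LZS} remove normality for one attacker without private sensors, with a doubly exponential algorithm. Private sensors of one normal attacker are allowed in~\cite{TLS}. The closest work on several attackers is that of Tai, Lin, Zhu and Su~\cite{TLZS}, who model the synthesis of distributed sensor-actuator attackers as distributed supervisor synthesis. Such problems are undecidable in general~\cite{Thistle,Tripakis}, so the reduction does not tell us which teams admit a complete synthesis procedure. To our knowledge this question has remained open. We answer it for the attack model of~\cite{Source}. Write $U_i$ for the set of events that attacker $i$ observes and the supervisor does not. Our contributions are the following.

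\begin{enumerate}
\item We extend the characterization of~\cite{Source} to arbitrary supervisors and to teams with disjoint sets of attackable events (Theorem~\ref{thm:char}). When these sets are nonempty, we determine exactly which attack constraints guarantee a supremal successful team in every attackable instance (Theorem~\ref{thm:sup}).
\item Our main result is a dichotomy for normal supervisors (Theorem~\ref{thm:normal}). For every fixed tuple $(U_1,\dots,U_k)$, attackability is either PSPACE-complete or undecidable. It is undecidable exactly when the tuple contains a \emph{fork} or a \emph{triangle with an outsider}. The setting of~\cite{Source} falls under $k=1$, $U_1=\varnothing$. The decidable side includes teams with incomparable private information, for example every fixed team with at most one private event per member.
\item For arbitrary supervisors, attackability is decidable exactly when the sets $U_i$ form a chain (Theorem~\ref{thm:general}). If the chain is part of the input, the problem is EXPSPACE-complete. The size of the team alone causes this hardness, even under normality and without private sensors.
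\end{enumerate}

Several ideas come from elsewhere. Theorem~\ref{thm:char} adapts the least decentralized supervisors of Rudie and Wonham~\cite{RW}. Classifying architectures, and the word ``fork'', go back to distributed reactive synthesis~\cite{PR,FS}. Inclusion of rational trace languages is decidable exactly for transitive independence relations~\cite{AH}, and trace theory was applied to distributed supervisors in~\cite{LSS}. Our criterion for normal supervisors differs from that one: in the undecidable architecture $(\{a,b\},\{b,c\},\{a,c\},\varnothing)$ no two letters are independent. The polynomial space bound uses the normal form for Parikh images of Kopczy\'nski and To~\cite{KT}.

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:setup} describes the model. Section~\ref{sec:char} gives the characterizations. Sections~\ref{sec:normal} and~\ref{sec:general} treat normal and arbitrary supervisors, respectively, and Section~\ref{sec:disc} concludes.

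\section{Preliminaries}
\label{sec:prel}

We write $[k]=\{1,\dots,k\}$, and $u\le s$ if $u$ is a prefix of $s$. The natural projection onto a set $K$ of events is $P_K$. The number of occurrences of $a$ in $x$ is $|x|_a$, and $(|x|_a)_{a\in C}$ is the \emph{count vector} of $x$ on $C$. Every string factors uniquely as $x_0\kappa_1x_1\cdots\kappa_rx_r$, where $\kappa_1,\dots,\kappa_r\in K$ and the possibly empty strings $x_i$ contain no letter of $K$. We call the $x_i$ its \emph{$K$-pieces}. NFA stands for nondeterministic finite automaton. We use Savitch's theorem and the PSPACE-completeness of NFA universality over a binary alphabet without further comment.

A \emph{linear set} is a set $b+\NN p_1+\dots+\NN p_e\subseteq\NN^d$, with base $b\in\NN^d$ and distinct periods $p_i\in\NN^d$. A set is \emph{$R$-bounded} if it is a finite union of linear sets whose bases and periods have entries at most $R$. We need four published results.

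\begin{fact}[{\cite{GS}; see the proof of Theorem 17.1 in \cite{Schrijver}}]
\label{fact:ilp}
The set of solutions $\lambda\in\NN^e$ of an integer system $B\lambda\le c$ is $(e+1)\Lambda$-bounded, where $\Lambda\ge1$ bounds the absolute values of the subdeterminants of $(B\;c)$.
\end{fact}

\begin{fact}[\cite{Ibarra}]
\label{fact:ibarra}
Given regular languages $L_1,L_2\subseteq\{0,1,c\}^*$, it is undecidable whether for every $x\in L_1$ there is $y\in L_2$ with $P_{\{0,1\}}(x)=P_{\{0,1\}}(y)$ and $|x|_c=|y|_c$.
\end{fact}

Ibarra proves that equivalence of nondeterministic transducers with binary input and unary output is undecidable. An equivalence amounts to two such inclusions.

\begin{fact}[\cite{Conway}]
\label{fact:conway}
Given a map $\varphi$ of the positive integers to themselves such that $\varphi(z)/z$ is periodic, specified by the values in one period, and given $z_0\ge 1$, it is undecidable whether $z_0,\varphi(z_0),\varphi(\varphi(z_0)),\dots$ contains $1$.
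\end{fact}

\begin{fact}[see \cite{vEB}]
\label{fact:tiling}
The following problem is EXPSPACE-complete. Given a finite set of tiles, horizontal and vertical compatibility relations, a first and a last tile, and $\nu$ in unary, decide whether some rectangle with $2^\nu$ columns has a compatible tiling that begins and ends with these tiles.
\end{fact}

\section{System Setup}
\label{sec:setup}

\subsection{Basic Ideas}

Each attacker has taken over some actuators, reads some sensors, and intercepts every command of the supervisor. It may revise its decision after each of its observations. The attackers agree on their strategies beforehand and exchange no messages. The supervisor halts the plant as soon as it sees something that could not happen without an attack.

Cooperation changes the problem even under normality. Let the plant generate the prefixes of $ae_1e_2$ and $e_1e_2$, of which only $ae_1e_2$ is damaging. The supervisor observes $e_1,e_2$ and disables $e_2$. Attacker $i$ controls and observes $e_i$, and only attacker~1 observes $a$. Attacker~2 cannot tell the two branches apart. The team nevertheless succeeds if attacker~1 disables $e_1$ until it has seen $a$. No team that only enables events succeeds, so the reduction to enabling attackers in~\cite[Theorem~1]{Source} is no longer available.

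\subsection{Formal Setup}

\subsubsection{Supervisor}

The plant $G$ and the supervisor $S$ are deterministic finite automata over $\Sigma$. The sets of controllable and observable events are $\Sigma_c$ and $\Sigma_o$, and $\Sigma_{uo}=\Sigma-\Sigma_o$. In $S$, uncontrollable events are defined everywhere and unobservable events label only self-loops. The supervisor is \emph{normal} if $\Sigma_c\subseteq\Sigma_o$.

The \emph{command} $\gamma(s)$ is the set of events defined at the state of $S$ reached by $s$, where an undefined event is taken to leave the state unchanged. It depends only on $P_{\Sigma_o}(s)$. The string $s$ is \emph{detected} if $P_{\Sigma_o}(s)\notin P_{\Sigma_o}(L(S\|G))$.

\subsubsection{Actuator Attackers}

There are $k\ge1$ attackers. Attacker $i$ has an \emph{attack constraint} $(\Sigma_{c,i},\Sigma_{o,i})$. The sets $\Sigma_{c,i}\subseteq\Sigma_c$ are pairwise disjoint, and the sets $\Sigma_{o,i}\subseteq\Sigma$ are arbitrary. Attacker $i$ \emph{owns} the events of $\Sigma_{c,i}$, and is \emph{normal} if $\Sigma_{c,i}\subseteq\Sigma_{o,i}$. The events of $\Sigma_A=\bigcup_i\Sigma_{c,i}$ are \emph{attackable}. Put $U_i=\Sigma_{o,i}-\Sigma_o$.

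The \emph{view} of attacker $i$ is defined by $\theta_i(\epsilon)=\epsilon$ and $\theta_i(s\sigma)=\theta_i(s)\,l$, where
\[
l=\begin{cases}
(P_{\Sigma_{o,i}}(\sigma),\gamma(s\sigma))&\text{if }\sigma\in\Sigma_o,\\
\sigma&\text{if }\sigma\in U_i,\\
\epsilon&\text{otherwise.}
\end{cases}
\]
We call $l$ the \emph{$i$-label} of this occurrence of $\sigma$. A view determines the current command and the number of events of $\Sigma_o$ that have occurred. A \emph{team} is a tuple $A=(A_1,\dots,A_k)$, where $A_i$ maps views to subsets of $\Sigma_{c,i}$. We do not assume that $A_i$ has finite memory.

\subsubsection{Attacked Closed-loop System and Attack Goal}

The attacked behavior $L_A$ is the least language that contains $\epsilon$ and contains $s\sigma$ whenever $s\in L_A$ is not detected, $s\sigma\in L(G)$, and
\[
\sigma\in(\gamma(s)-\Sigma_A)\cup\bigcup_iA_i(\theta_i(s)).
\]
Let $L_\top$ be the behavior of the team that always enables all of $\Sigma_A$. By induction on $t$,
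\begin{equation}
\label{eq:LA}
t\in L_A\iff t\in L_\top\text{, and }\sigma\in A_i(\theta_i(u))\text{ whenever }u\sigma\le t\text{ and }\sigma\in\Sigma_{c,i}.
\end{equation}

The \emph{damaging} strings form a language $L_{dmg}\subseteq L(G)-L(S\|G)$, given by a complete deterministic automaton $H$. A string of $L_\top$ is \emph{exposing} if it is detected and has no damaging prefix. A team is \emph{successful} if $L_A$ contains a damaging string and no exposing string. It is a \emph{supremal} successful team if, in addition, $L_A$ includes the behavior of every successful team. For $k=1$ and $U_1=\varnothing$ this is the model of~\cite{Source}.

An \emph{instance} consists of $G$, $S$, $H$ and all the constraints. Its size is denoted by $n$. It is \emph{attackable} if it has a successful team.

\subsubsection{Sensor Architectures}

The \emph{architecture} of an instance is $\UU=(U_1,\dots,U_k)$. \emph{Attackability over $\UU$} is the problem of deciding whether a given instance with architecture $\UU$ is attackable. Only $\UU$ is fixed. The other events, the attackable sets and the automata belong to the input.

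\begin{definition}
An architecture is a \emph{chain} if its sets are totally ordered by inclusion. A \emph{fork} is a pair $i,j$ with $|U_i-U_j|\ge2$ and $U_j-U_i\ne\varnothing$. A \emph{triangle} consists of three of the sets that have the form $W-\{a\}$, $W-\{b\}$, $W-\{c\}$, with distinct $a,b,c\in W$. An \emph{outsider} of this triangle is an attacker $m$ with $U_m\cap\{a,b,c\}=\varnothing$. The architecture is \emph{tame} if it has no fork and no triangle with an outsider.
\end{definition}

Chains are tame, and so are $(\{a\},\{b\},\{c\})$ and $(\{a,b\},\{b,c\},\{a,c\})$. The last of these ceases to be tame when an attacker without private sensors joins. The smallest fork is $(\{a,b\},\{c\})$.

\section{Characterization of Successful Teams}
\label{sec:char}

\subsection{Attack Strings}

Making one string possible commits the attackers to decisions that make other strings possible too.

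\begin{definition}
A string $s$ \emph{supports} $t$, written $t\sqsubseteq s$, if for every $i$ and every $u\sigma\le t$ with $\sigma\in\Sigma_{c,i}$ there is $v\sigma\le s$ with $\theta_i(v)=\theta_i(u)$. An \emph{attack string} is a damaging string of $L_\top$ that supports no exposing string. The team $A^s$ is given by
\[
A^s_i(w)=\{\sigma\in\Sigma_{c,i}\mid v\sigma\le s\text{ for some }v\text{ with }\theta_i(v)=w\}.
\]
\end{definition}

\begin{theorem}
\label{thm:char}
An instance is attackable if and only if it has an attack string. If $s$ is an attack string, then $A^s$ is successful and each $A^s_i$ is realized by a Moore automaton with at most $|s|+2$ states.
\end{theorem}

\begin{proof}
By~\eqref{eq:LA}, if $s\in L_A$, then $L_A$ contains every string of $L_\top$ supported by $s$. So every damaging string generated by a successful team is an attack string. Conversely, \eqref{eq:LA} gives $L_{A^s}=\{t\in L_\top\mid t\sqsubseteq s\}$. For an attack string $s$, this language contains $s$ and no exposing string. The automaton for $A_i^s$ has a state for each prefix of $\theta_i(s)$, and a sink with output $\varnothing$.
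\end{proof}

The next lemma packages a construction from~\cite{Source,LZS}.

\begin{lemma}
\label{lem:M}
The language $L_\top$ is generated by a deterministic automaton $M$ with $2^{\poly(n)}$ states. Its states tell whether the string read is damaging and whether it is exposing, and its transitions determine all labels. If $\Sigma_A\subseteq\Sigma_o$, then $\poly(n)$ states suffice, and each damaging or exposing string of $L_\top$ has the form $u\sigma$ with $u\in L(S\|G)$ and $\sigma\in\Sigma_A-\gamma(u)$.
\end{lemma}

\begin{proof}
Let $M$ record the states of $G$, $S$ and $H$, a bit for the occurrence of a damaging prefix, and the state of the subset automaton for $P_{\Sigma_o}(L(S\|G))$. Suppose that $\Sigma_A\subseteq\Sigma_o$. If a string of $L_\top$ is not in $L(S\|G)$, its shortest prefix outside $L(S\|G)$ has the stated form $u\sigma$. This prefix is detected, because $\sigma$ is observable and is disabled after every string with the same observation as $u$. It therefore has no proper extension in $L_\top$. So one bit can replace the subset automaton.
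\end{proof}

\begin{remark}
Consider the normal setting of~\cite{Source}, and let $u\sigma\in L_\top$ be damaging. The detected strings of $L_\top$ that it supports are exactly the $u'\sigma\in L(G)$ with $u'\in L(S\|G)$ and $\theta_1(u')=\theta_1(u)$. Hence $u\sigma$ is an attack string if and only if $(u,\sigma)$ is an attack pair.
\end{remark}

\subsection{Existence of the Supremal Successful Team}

Sufficiency in the next theorem is the usual normality argument. The theorem shows that this argument cannot be extended to any other constraints.

\begin{theorem}
\label{thm:sup}
Fix attack constraints with all $\Sigma_{c,i}\ne\varnothing$, and fix which of their events the supervisor observes. Instances may contain further events. Every attackable instance with these constraints has a supremal successful team if and only if $\Sigma_A\subseteq\Sigma_{o,1}=\dots=\Sigma_{o,k}$.
\end{theorem}

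\begin{proof}
Assume the condition. All attackers then have the same view $\theta$. Let $L^*$ be the union of the behaviors of the successful teams, and put $A^*_i(w)=\bigcup_{s\in L^*}A^s_i(w)$. Then $L^*\subseteq L_{A^*}$. Conversely, let $t\in L_{A^*}$. If $t$ has no attackable event, every team generates it. Otherwise let $u\sigma$ be its longest prefix ending in an attackable event. Some successful team $A$ generates a string $v\sigma$ with $\theta(v)=\theta(u)$. All attackable events appear in the view, so $t\sqsubseteq v\sigma$ and $t\in L_A$. Thus $L_{A^*}=L^*$, and $A^*$ is a supremal successful team.

If the condition fails, one of two cases occurs.
\begin{enumerate}
\item Some attacker $j$ owns an event $a\notin\Sigma_{o,j}$. Put $u=\epsilon$ and $e=a$.
\item All attackers are normal, and there is $a\in\Sigma_{o,i}-\Sigma_{o,j}$ for some $i,j$. Choose $u\in\Sigma_{c,i}$ and $e\in\Sigma_{c,j}$. Note that $e\notin\{a,u\}$.
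\end{enumerate}
Add uncontrollable events $a',\sharp,\$$ that no attacker observes, with $\sharp,\$\in\Sigma_o$, and with $a'\in\Sigma_o$ if and only if $a\in\Sigma_o$. The supervisor enables everything until the first $\sharp$, and everything but $e$ afterwards. The plant generates the prefixes of
\[
s_1=a'u\sharp e,\qquad s_2=\sharp^4e,\qquad au\sharp e\$,
\]
and $L_{dmg}=\{s_1,s_2\}$. A team generates an exposing string if and only if it generates $au\sharp e$.

The team $A^{s_1}$ does not generate $au$. In case 1 it disables $a$ initially, and in case 2 we have $\theta_i(a)\ne\theta_i(a')$. So it is successful. The team that enables whatever $A^{au}$ or $A^{s_2}$ enables generates $au$ and $s_2$. It enables $e$ only at views of length $0$ or $4$, whereas $\theta_j(au\sharp)$ has length $1$, $2$ or $3$. So it is successful too. But $\theta_j(au\sharp)=\theta_j(a'u\sharp)$, so any team that generates both $s_1$ and $au$ generates $au\sharp e$.
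\end{proof}

Outside this case we cannot rely on a supremal solution, so we search for an attack string instead.

\section{Attack Synthesis for Normal Supervisors}
\label{sec:normal}

\begin{theorem}
\label{thm:normal}
Fix an architecture $\UU$, and consider attackability over $\UU$ for normal supervisors.
\begin{enumerate}
\item If $\UU$ is tame, the problem is PSPACE-complete, and every attackable instance has an attack string of length at most $2^{\poly(n)}$.
\item If $\UU$ is not tame, the problem is undecidable.
\end{enumerate}
The upper bounds hold for all instances over $\UU$ with $\Sigma_A\subseteq\Sigma_o$. The lower bounds hold even when every attacker is normal and owns one event.
\end{theorem}

Until Section~\ref{sub:lower}, $\UU$ is a fixed tame architecture and $\Sigma_A\subseteq\Sigma_o$. Polynomials may depend on $\UU$. Between two commands, the attackers may be unable to order their private events, so comparing two strings requires unbounded counting. We isolate this counting and then show that exponential counter values suffice.

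\subsection{Decomposition into Blocks}
\label{sub:blocks}

For $J\subseteq[k]$ and $x,y\in\Sigma_{uo}^*$, write $x\equiv_Jy$ if $P_{U_j}(x)=P_{U_j}(y)$ for all $j\in J$. Let $\rho_J(x)$ be the set of pairs $(p,q)$ of states of $M$ such that some $y\in\Sigma_{uo}^*$ with $y\equiv_Jx$ leads from $p$ to $q$.

Let $s\in L_\top$ be damaging. By Lemma~\ref{lem:M}, $s=x_1\sigma_1\cdots x_\ell\sigma_\ell$, with \emph{blocks} $x_r\in\Sigma_{uo}^*$, with $\sigma_r\in\Sigma_o$, and with $\sigma_\ell$ attackable. Let $m$ be the owner of $\sigma_\ell$, and put $s_r=x_1\sigma_1\cdots x_r\sigma_r$.

Let $Z_r$ consist of the pairs $(p,J)$ with $m\in J\subseteq[k]$ for which some $t\in(\Sigma_{uo}^*\Sigma_o)^r$ leads $M$ from its initial state to $p$, is supported by $s$, and has $\theta_j(t)=\theta_j(s_r)$ for all $j\in J$. Thus $Z_0$ pairs the initial state with every $J\ni m$.

\begin{lemma}
\label{lem:Z}
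\begin{enumerate}
\item For $r\ge1$ and $J'\ni m$, we have $(p',J')\in Z_r$ if and only if there are $(p,J)\in Z_{r-1}$ with $J\supseteq J'$, a pair $(p,q)\in\rho_J(x_r)$, and a transition from $q$ to $p'$ on some $\tau\in\Sigma_o$, such that
\begin{enumerate}
\item for each $j\in J'$, the transition has the same $j$-label as $\sigma_r$ has in $s$;
\item if $\tau$ is attackable, then $\tau=\sigma_r$ and its owner is in $J$.
\end{enumerate}
\item The string $s$ supports an exposing string if and only if there are $(p,\{m\})\in Z_{\ell-1}$ and $(p,q)\in\rho_{\{m\}}(x_\ell)$ such that $\sigma_\ell$ leads from $q$ to an exposing state.
\end{enumerate}
\end{lemma}

\begin{proof}
Both ``if'' directions follow by concatenating the witnesses, since blocks contain no attackable events.

For the converse in 1, let $ty\tau$ witness $(p',J')\in Z_r$, where $y$ is its last block. Let $J$ be $J'$ together with the owner of $\tau$, if there is one. If $j$ owns $\tau$, there is $v\tau\le s$ with $\theta_j(v)=\theta_j(ty)$. Then $v$ has $r-1$ events of $\Sigma_o$, so $v\tau=s_r$. Hence $\theta_j(ty)=\theta_j(s_{r-1}x_r)$ for every $j\in J$. Cutting these views after the labels of $\Sigma_o$-events gives $\theta_j(t)=\theta_j(s_{r-1})$ and $y\equiv_Jx_r$, as required.

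For the converse in 2, let $u\tau\sqsubseteq s$ be exposing. By Lemma~\ref{lem:M}, $\tau\in\Sigma_A-\gamma(u)$. There is $v\tau\le s$ such that $u$ and $v$ give the owner of $\tau$ the same view. Then $\tau\notin\gamma(v)$, which forces $v\tau=s$. So $\tau=\sigma_\ell$ and $\theta_m(u)=\theta_m(s_{\ell-1}x_\ell)$. Now split off the last block of $u$ as before.
\end{proof}

Only sets $J$ that contain $m$ occur here. This is what keeps a triangle without an outsider decidable.

\subsection{Structure of Tame Architectures}

A \emph{level} is the family of all distinct sets $U_i$ of a given size. Levels are ordered by size. A \emph{sunflower} is a family $\{K\cup\{c\}\mid c\in C\}$ with $K\cap C=\varnothing$ and $|C|\ge2$. A \emph{cosunflower} is a family $\{W-\{c\}\mid c\in C\}$ with $C\subseteq W$ and $|C|\ge3$.

\begin{lemma}
\label{lem:levels}
\begin{enumerate}
\item Each set $U_i$ is included in every set of a higher level. Each level is a single set, a sunflower or a cosunflower. Only the lowest level can be a cosunflower.
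\item For each nonempty $J$ there are disjoint sets $K_J,C_J$ such that $x\equiv_Jy$ if and only if $P_{K_J}(x)=P_{K_J}(y)$ and corresponding $K_J$-pieces of $x$ and $y$ have the same count vector on $C_J$. Either $C_J=\varnothing$, or the maximal sets among the $U_j$, $j\in J$, form the sunflower given by $K_J$ and $C_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $|U_j|<|U_i|$ and $U_j\not\subseteq U_i$, then $|U_i-U_j|>|U_j-U_i|\ge1$, which is a fork. Likewise, two sets of one level differ by the exchange of one element. Let $K\cup\{a\}$ and $K\cup\{b\}$ be two such sets, and put $W=K\cup\{a,b\}$. A third set of the level that includes $K$ is $K\cup\{c\}$ with $c\notin W$. A third set that misses some $c'\in K$ contains all other elements of both sets, and so equals $W-\{c'\}$. The two kinds cannot both occur, since they would differ in both $c$ and $c'$. Finally, a set below a cosunflower is included in all of its members, and so belongs to an outsider of a triangle.

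2. Only the maximal sets matter, and they lie in one level. If there is just one, take it as $K_J$ and let $C_J=\varnothing$. If they form a sunflower, the claim is immediate; this covers the case of exactly two sets. Otherwise they are at least three members of a cosunflower. Then any two letters of $W$ lie in a common maximal set. A word over $W$ is determined by its projections onto pairs of letters, so we take $K_J=W$ and $C_J=\varnothing$.
\end{proof}

\subsection{Count Vectors}

For $v,v'\in\NN^d$ and $\mu\ge1$, write $v\approx_\mu v'$ if $v\equiv v'\pmod{\mu!}$ coordinatewise and every affine form with integer coefficients in $[-\mu,\mu]$ has the same sign (negative, zero or positive) at $v$ and $v'$. The first step of the next proof is the normal form of~\cite{KT}. We include the argument for completeness.

\begin{lemma}
\label{lem:count}
Fix $d\ge1$. Let $\Psi\subseteq\NN^d$ be the set of count vectors, on $d$ given letters, of the words accepted by an NFA with $N$ states.
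\begin{enumerate}
\item There is $\mu_0=\poly(N)$ such that $\Psi$ is a union of $\approx_\mu$-classes for all $\mu\ge\mu_0$.
\item For every $\mu$ and every $\approx_\mu$-class $\xi$, the set
$E=\{(z,w)\in\NN\times\Psi\mid w+(z,0,\dots,0)\in\xi\}$
is $R$-bounded, with $R=\poly(N,\mu!)$.
\item If $(z,w)\in E$, then $(z,w')\in E$ for some $w'$ with entries at most $R(z+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\Psi$ is a union of linear sets with linearly independent periods and entries at most $\poly(N)$. Take an accepting path with count vector $v$, let $Y$ be the set of states it visits, and mark one occurrence of each. The marks cut the path into at most $N+1$ stretches. While the path is longer than $N(N+1)$, delete a cycle of length at most $N$ from one stretch. The final path still visits all of $Y$. Let $b$ be its count vector, and let $P\subseteq\{0,\dots,N\}^d$ consist of the nonzero count vectors of cycles of length at most $N$ inside $Y$. Then $v\in b+\sum_{p\in P}\NN p\subseteq\Psi$.

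Write $v=b+\sum_p\lambda_pp$ with $\lambda$ lexicographically least, and put $\Lambda=d!N^d$. The periods with $\lambda_p\ge\Lambda$ are linearly independent. Otherwise, by Cramer's rule, they would satisfy a nontrivial integer relation with coefficients at most $\Lambda$ in absolute value, and adding or subtracting it would give a smaller $\lambda$. Moving the other terms into the base proves the claim.

1. Consider one of these linear sets, with base $b$. Complete its periods by unit vectors to an invertible matrix $B$, and let $D=|\det B|\le\Lambda$. A vector $v$ is in the set if and only if the coordinates of the integer vector $DB^{-1}(v-b)$ are nonnegative multiples of $D$, and those that belong to the added unit vectors vanish. These are congruences modulo $D$ and sign conditions with polynomially bounded coefficients.

2. Let the automaton first read any number $z$ of copies of a new letter. Let it also track all $d+1$ counts modulo $\mu!$, and accept only if $w+(z,0,\dots,0)$ has the residues of $\xi$. Apply the first step to this automaton. Each resulting linear set is parametrized by $\lambda\in\NN^e$ with $e\le d+1$. The sign conditions of $\xi$ become linear inequalities in $\lambda$ with integer coefficients bounded by $\poly(N,\mu!)$. As $e$ is bounded, the subdeterminants obey a bound of the same kind, and Fact~\ref{fact:ilp} applies.

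3. In a representation of $(z,w)$, drop the periods with first entry $0$. The remaining coefficients sum to at most $z$.
\end{proof}

\subsection{Shortening of Blocks}

\begin{proposition}
\label{prop:short}
Let $m\in[k]$.
\begin{enumerate}
\item The relations $\rho_J(x)$, $J\ni m$, can be computed in one pass over $x$, in space polynomial in $n$ and $\log(|x|+1)$.
\item If $x\in\Sigma_{uo}^*$ leads $M$ from $p$ to $q$, then so does some $x'\in\Sigma_{uo}^*$ with $|x'|\le2^{\poly(n)}$ and $\rho_J(x')=\rho_J(x)$ for all $J\ni m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T_J(w)$ be the set of pairs of states of $M$ connected by a word over $\Sigma_{uo}-K_J$ with count vector $w$ on $C_J$. Suppose that $P_{K_J}(x)=\kappa_1\cdots\kappa_r$ and that the $K_J$-pieces of $x$ have count vectors $w_0,\dots,w_r$. By Lemma~\ref{lem:levels},
\begin{equation}
\label{eq:prod}
\rho_J(x)=T_J(w_0)\,M_{\kappa_1}\,T_J(w_1)\cdots M_{\kappa_r}\,T_J(w_r),
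\end{equation}
where $M_\kappa$ is the transition relation of $\kappa$ and relations are composed from left to right. Membership in $T_J(w)$ is tested by guessing a path while counting in binary. This proves 1.

\emph{A machine with counters.} By Lemma~\ref{lem:count}, there is $\mu=\poly(n)$ such that each $T_J(w)$ depends only on the $\approx_\mu$-class of $w$. We evaluate~\eqref{eq:prod} by a deterministic machine. Its control holds the state of $M$ reached from $p$ and the partial products for all $J\ni m$, so it has $2^{\poly(n)}$ control states. It also has \emph{groups} of counters. A group $(K,C)$ holds the count vector on $C$ of the current $K$-piece. At each letter of $K$, and at the end of the input, the group is \emph{read}: the control learns its $\approx_\mu$-class and the counters are reset. The following groups suffice.
\begin{enumerate}
\item[(i)] The group $(K,C)$ of each sunflower level. The class of a vector determines the classes of its subvectors, so this group serves every $J$ with $C_J\neq\varnothing$ whose maximal sets lie in that level.
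\item[(ii)] If the lowest level is a cosunflower and contains $U_m=W-\{a\}$, the groups $(U_m-\{c\},\{a,c\})$ for $c\in U_m$.
\end{enumerate}
Indeed, the only other case with $C_J\ne\varnothing$ is that $J\ni m$ has exactly two maximal sets, both in the cosunflower. Since that level is the lowest, one of them is $U_m$, and (ii) applies.

Call the final control state, after the last readings, the \emph{result}. We need a short word with the same result as $x$. To \emph{eliminate} a group, we first replace $x$ by a word with the same result on which the counters of this group stay below $2^{\poly(n)}$. We then store these counters in the control, with a failure state for overflow. The number of control states is still $2^{\poly(n)}$. There are constantly many groups, so eliminating all of them leaves a finite automaton with $2^{\poly(n)}$ states. A shortest word with the required result is then the desired $x'$. Below, $N$ is the current number of control states.

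\emph{Elimination of the groups (i).} Let $(K,C)$ belong to the highest remaining sunflower. Every letter that increments or resets another remaining group belongs to a set of a lower level, and hence to $K$. So within a $K$-piece the other groups are untouched, and the control moves as a finite automaton. Apply parts 2 and 3 of Lemma~\ref{lem:count}, with $z=0$, to the words over $\Sigma_{uo}-K$ that connect the same two control states as the piece. We obtain a replacement whose count vector lies in the same class and has entries at most $\poly(N,\mu!)$. Replacing every piece preserves the result.

\emph{Elimination of the groups (ii).} These groups overlap, so we treat them together. Call a word over $\Sigma_{uo}-U_m$ a \emph{gap}. For $c\in U_m$, call a word in $c((\Sigma_{uo}-U_m)^*c)^*$ a \emph{$c$-run}. Write
\[
x=g_0y_1g_1\cdots y_hg_h,
\]
where $y_r$ is a $c_r$-run, $c_r\ne c_{r+1}$, and the $g_r$ are gaps, which we call \emph{outer}.

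A $(U_m-\{c\})$-piece of $x$ is either $g_{r-1}y_rg_r$ with $c_r=c$, or a single maximal gap. In the second case its count vector is $(z,0)$, whose class is determined by $\min(z,\mu+1)$ and $z\bmod\mu!$. Add to the control these two numbers for the current gap, as well as the last letter of $U_m$ read. The only readings still needed then occur at the first letter of a run $y_{r+1}$ with $r\ge1$, and at the end of the input for $r=h\ge1$. They report the class $\xi_r$ of $(z_r,0)+w_r$, where
\[
z_r=|g_{r-1}|_a+|g_r|_a,\qquad w_r=(|y_r|_a,|y_r|_{c_r}).
\]
At all other letters the control moves as a finite automaton.

A \emph{variant} of $x$ is obtained as follows. Replace each outer gap by a gap that connects the same two control states. Replace each $y_r$ by a $c_r$-run whose part after the first letter connects the same two control states as that of $y_r$. Require that all classes $\xi_r$ stay the same. By induction along the word, a variant has the same result as $x$. The $c_r$-runs that meet the condition on control states are accepted by an NFA with $O(N)$ states. Let $E_r\subseteq\NN^3$ be the set given by Lemma~\ref{lem:count} for this NFA and the class $\xi_r$. All $E_r$ are $R$-bounded, with a common $R=\poly(N,\mu!)\ge1$.

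Choose a variant with the fewest letters $a$ in outer gaps. We claim that no outer gap $g$ has more than
\[
\Theta=R+NR^3(R+1)^3
\]
of them. Suppose that $g$ does. For each run $y_r$ adjacent to $g$, the point $(z_r,w_r)\in E_r$ has $z_r>\Theta$. Its representation uses at most $(R+1)^3$ periods. Hence some period with first entry in $[R]$ has coefficient greater than $NR^2$. Let $\alpha,\alpha'$ be these first entries for the two adjacent runs, taking $1$ for a missing run.

Among the first $N\alpha\alpha'+1$ occurrences of $a$ in $g$, two lead to the same control state and have indices congruent modulo $\alpha\alpha'$. Deleting the loop between them removes $\beta$ letters $a$, where $0<\beta\le NR^2$ and $\alpha\alpha'$ divides $\beta$. Lower the two coefficients by $\beta/\alpha$ and $\beta/\alpha'$. This gives points of the sets $E_r$ of the adjacent runs whose first entries are smaller by exactly $\beta$. Replace the adjacent runs by runs that realize these points. No other $z_r$ has changed, so we have a variant with fewer letters $a$ in outer gaps. This contradiction proves the claim.

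Now $z_r\le2\Theta$ for all $r$. By part 3 of Lemma~\ref{lem:count}, we can keep the outer gaps and choose the runs so that each $w_r$ has entries at most $R(2\Theta+1)$. All remaining counters then stay below $2^{\poly(n)}$.
\end{proof}

\subsection{Synthesis Algorithm and Proof of Correctness}

The algorithm is nondeterministic and has three steps.
\begin{enumerate}
\item Guess $m\in[k]$.
\item Guess a string $s=x_1\sigma_1\cdots x_\ell\sigma_\ell$ of $L_\top$ letter by letter, with blocks no longer than the bound of Proposition~\ref{prop:short}. Keep the state of $M$, compute the relations $\rho_J(x_r)$, and update $Z_r$ by part 1 of Lemma~\ref{lem:Z}.
\item Accept if $s$ is damaging, $m$ owns $\sigma_\ell$, and the test in part 2 of Lemma~\ref{lem:Z} finds no exposing string. The synthesized team is $A^s$.
\end{enumerate}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:normal}]
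Since $k$ is fixed, the algorithm uses polynomial working space. By Lemma~\ref{lem:Z} it accepts only attack strings. Conversely, take an attack string and shorten each block by Proposition~\ref{prop:short}. The states of $M$ at the ends of the blocks, the labels of the $\sigma_r$, and the relations $\rho_J(x_r)$ are unchanged. By Lemma~\ref{lem:Z} the new string is an attack string, and the algorithm can guess it. With Theorem~\ref{thm:char}, this puts attackability in PSPACE. A shortest accepting computation repeats no configuration, which bounds $|s|$ by $2^{\poly(n)}$.
\end{proof}

\subsection{Lower Bounds}
\label{sub:lower}

All our reductions use one construction. Let $\Omega\supseteq\bigcup_iU_i$ be an alphabet for which we have specified who observes and who owns each letter, consistently with $\UU$. Views are computed with a constant command. Choose an attacker $m$, and renumber so that $m=k$. Add events $e_1,\dots,e_k,\sharp$ to $\Sigma_o$. Attacker $j$ owns $e_j$ and is the only attacker that observes it. No attacker observes or owns $\sharp$. For $J\ni m$, let $f_J$ be the word of length $k$ whose $j$-th letter is $e_j$ if $j\in J$, and $\sharp$ otherwise.

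A \emph{decoy} is a pair $(y,J)$ with $y\in\Omega^*$ and $m\in J\subseteq[k]$. It \emph{refutes} $x\in\Omega^*$ if $y\sqsubseteq x$ and $\theta_j(y)=\theta_j(x)$ for all $j\in J$.

\begin{lemma}
\label{lem:gadget}
Let $L\subseteq\Omega^*$, and let $\mathcal B$ be a set of decoys. From NFAs for $L$ and for $\{yf_J\mid(y,J)\in\mathcal B\}$ one can construct in polynomial time an instance over $\UU$ that is attackable if and only if some $x\in L$ is refuted by no member of $\mathcal B$. If no letter of $\Omega$ is attackable, then $y\sqsubseteq x$ holds trivially, and the supervisor and all attackers are normal.
\end{lemma}

\begin{proof}
Put $\Sigma_c=\Sigma_A$. The supervisor has one state and disables only $e_m$. The plant has two branches, which generate the prefixes of the words $xf_{[k]}$ with $x\in L$ and of the words $yf_J$ with $(y,J)\in\mathcal B$. To make it deterministic, precede each choice of branch, initial state or NFA transition by its own new uncontrollable event that nobody observes. These events do not affect views. The strings that end in $e_m$ in the first branch are declared damaging. The exposing strings are then those that end in $e_m$ in the second branch.

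For $j\in J$, the views of attacker $j$ just before $e_j$ in $xf_{[k]}$ and $yf_J$ are $\theta_j(x)$ and $\theta_j(y)$, each followed by $j-1$ copies of the same label. So $xf_{[k]}$ supports $yf_J$ exactly when $(y,J)$ refutes $x$. Apply Theorem~\ref{thm:char}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:normal}]
No letter of $\Omega$ is attackable in this proof.

\emph{PSPACE-hardness.} Let the supervisor and attacker $m$ observe two new letters $0,1$. Take $L=\{0,1\}^*$ and the decoys $(y,\{m\})$ with $y$ accepted by a given NFA. The instance is attackable if and only if the NFA is not universal.

\emph{Forks.} Name two letters of $U_i-U_j$ as $0,1$, and a letter of $U_j-U_i$ as $c$. Given $L_1,L_2$ as in Fact~\ref{fact:ibarra}, take $m=i$, $L=L_1$ and the decoys $(y,\{i,j\})$ with $y\in L_2$. On these words $\theta_i=P_{\{0,1\}}$ and $\theta_j=P_{\{c\}}$. So the instance is attackable exactly when the inclusion in Fact~\ref{fact:ibarra} fails.

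\emph{Triangles with an outsider.} Let $m$ be the outsider, and let $\varphi,z_0$ be as in Fact~\ref{fact:conway}. Let $L$ be the regular language of the words
\[
a^{z_0}b^{z_1}c^{z_2}a^{z_3}b^{z_4}\cdots
\]
in which the letters follow each other cyclically, all exponents are positive, the first exponent is the given $z_0$, and the last is $1$.

The set $\{(z,z')\mid z,z'\ge1,\ z'\ne\varphi(z)\}$ is definable in Presburger arithmetic, and so is effectively a finite union of linear sets~\cite{GinSp}. Hence it is the set of count vectors of a computable regular language $Y\subseteq\{a,b\}^*$. Let $J$ consist of $m$ and two attackers with the sets $W-\{a\}$ and $W-\{b\}$. Take as decoys all $(y,J)$ such that $y\in\{a,b,c\}^*$ has a $\{c\}$-piece in $Y$.

The outsider sees none of these letters. So two words give the members of $J$ the same views if and only if they have the same sequence of count vectors of $\{c\}$-pieces. Therefore these decoys refute $x\in L$ exactly when $x$ has a maximal factor $a^zb^{z'}$ with $z,z'\ge1$ and $z'\ne\varphi(z)$. Add the analogous decoys for the ordered pairs $(b,c)$ and $(c,a)$. A word of $L$ is now unrefuted if and only if $z_{r+1}=\varphi(z_r)$ for all consecutive exponents. So the instance is attackable if and only if the orbit of $z_0$ contains $1$.
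\end{proof}

\section{Attack Synthesis for Arbitrary Supervisors}
\label{sec:general}

When attackable events may be hidden from the supervisor, the decidable class shrinks.

\begin{theorem}
\label{thm:general}
For arbitrary supervisors and attackers, the following hold.
\begin{enumerate}
\item Attackability over a fixed architecture $\UU$ is decidable if and only if $\UU$ is a chain.
\item If the architecture is a chain that is part of the input, attackability is EXPSPACE-complete. Hardness holds even when all $U_i$ are empty and the supervisor and all attackers are normal.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $O_j=\Sigma_o\cup U_j$. These sets form a chain, and an event has a nonempty $j$-label exactly when it is in $O_j$. Let $s\in L_\top$, let $s_r$ now denote its prefix of length $r$, and put $\Delta_j^r=A^s_j(\theta_j(s_r))$.

Consider the graph with nodes $(r,p,J)$, where $0\le r\le|s|$, $p$ is a state of $M$, and $J\subseteq[k]$. An edge from $(r,p,J)$ to $(r',p',J')$ requires $J'\subseteq J$ and consists of two moves. One advances $r$ by at most one event of $s$. The other advances $p$ by at most one transition, whose event must be unattackable or lie in $\Delta_j^r$ for some $j\in J$. The two moves must have the same $j$-label for all $j\in J'$, where an absent move has label $\epsilon$. Paths start at $(0,p_0,[k])$, with $p_0$ the initial state of $M$.

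We claim that the strings spelled in $M$ by such paths are exactly the strings of $L_\top$ supported by $s$. By induction, a path to $(r,p,J)$ spells a supported string $u$ with $\theta_j(u)=\theta_j(s_r)$ for all $j\in J$.

Conversely, let $t\in L_\top$ and $t\sqsubseteq s$. For $u\le t$, let $J(u)$ be the set of owners of the attackable events that follow $u$ in $t$. For $j\in J(u)$, the view $\theta_j(u)$ is a prefix of $\theta_j(s)$. We construct inductively a path that spells $u$ and ends in a node $(r,p,J(u))$. For $u=\epsilon$, just shrink $[k]$. Let $u\sigma\le t$. If $j$ owns $\sigma$, then $j\in J(u)$ and $\sigma\in A^s_j(\theta_j(u))=\Delta_j^r$, so the transition on $\sigma$ is allowed. If $\sigma\notin O_j$ for all $j\in J(u\sigma)$, move in $M$ alone.

Otherwise choose $i\in J(u)$ with the largest $O_i$, so that $\sigma\in O_i$. Let $\sigma'$ be the first event of $O_i$ after $s_r$ in $s$. If $i\in J(u\sigma)$, then $\sigma'$ exists and has the same $i$-label as $\sigma$, because $\theta_i(u\sigma)\le\theta_i(s)$. If not, then $i$ owns $\sigma$, and the definition of support shows that $\sigma'$ exists and equals $\sigma$. Advance in $s$ alone until just before $\sigma'$. This changes no view of a member of $J(u)$. The events $\sigma$ and $\sigma'$ are equal or are both in $\Sigma_o$. Hence, for $j\in J(u\sigma)$, their $j$-labels are both empty or are both the letter that follows $\theta_j(u)$ in $\theta_j(s)$. So we can make both moves together. This proves the claim.

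The algorithm guesses $s$ letter by letter and follows it in $M$. The set $\Delta_j^r$ consists of the events owned by $j$ that occur in the current $O_j$-piece of $s$ or immediately after it. It is guessed when the piece begins and verified when the piece ends. The algorithm maintains the set of $(p,J)$ for which $(r,p,J)$ is reachable. It accepts if $s$ is damaging and no exposing state was ever reachable. By Lemma~\ref{lem:M}, this takes space $2^k\cdot2^{\poly(n)}$.

\emph{Undecidability.} If $\UU$ is not a chain, there are $a\in U_i-U_j$ and $c\in U_j-U_i$. Let attacker $i$ own a new event $h$ that nobody observes. Define a morphism $\chi$ by
\[
\chi(0)=haa,\qquad\chi(1)=aha,\qquad\chi(c)=c.
\]
Apply Lemma~\ref{lem:gadget} with $m=i$, $L=\chi(L_1)$ and the decoys $(\chi(y),\{i,j\})$ for $y\in L_2$, where $L_1,L_2$ are as in Fact~\ref{fact:ibarra}. The words $\chi(x)$ and $\chi(y)$ give $i$ and $j$ the same views exactly when $x$ and $y$ have equally many binary letters and equally many letters $c$. The $r$-th binary letter places its $h$ after $2r-2$ or $2r-1$ letters $a$, according to its value. So, given equal views, $\chi(y)\sqsubseteq\chi(x)$ holds exactly when $P_{\{0,1\}}(x)=P_{\{0,1\}}(y)$. The instance is therefore attackable if and only if the inclusion in Fact~\ref{fact:ibarra} fails.

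\emph{EXPSPACE-hardness.} We reduce from Fact~\ref{fact:tiling}. Encode a rectangle row by row, with a separator after each row. A cell is written as its tile followed by the $\nu$ bits of its column number. A word is \emph{well formed} if it encodes a tiling that meets all requirements except possibly the vertical ones. An NFA of polynomial size accepts the other words. It guesses an error in the format, in the first or last tile, in a horizontal pair, in the first or last column number of a row, or in one bit of an incremented column number.

There are $2\nu+1$ attackers: the pairs $(r,\beta)\in[\nu]\times\{0,1\}$, in lexicographic order, and $m$. The supervisor observes all of $\Omega$, and no letter of $\Omega$ is attackable. Among the attackers, only $m$ observes the letters of the encoding. There are also a letter $\circ$ that no attacker observes, and letters $d_{r,\beta}$, each observed only by attacker $(r,\beta)$.

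Let $\tilde w$ arise from $w$ by inserting $\circ$ after each letter, and let $L$ consist of all $\tilde w$. The decoys of the first kind are $(\tilde w,\{m\})$ with $w$ not well formed. For a decoy $(y,J)$ of the second kind, take some $\tilde w$ and choose two cells in consecutive rows whose tiles are vertically incompatible. In both cells and for each $r$, replace the $\circ$ after the $r$-th bit by $d_{r,\beta}$, where $\beta$ is the value of that bit. This gives $y$. The set $J$ contains $m$ and, for each $r$, one of $(r,0)$ and $(r,1)$. An NFA of polynomial size accepts the words $yf_J$, since it need not compare the two column numbers.

Because of attacker $m$, a decoy can refute $\tilde w$ only if it is built from the same $w$. Attacker $(r,\beta)$ then has the same view of both words exactly when $d_{r,\beta}$ does not occur in the decoy. So a refuting choice of $J$ exists if and only if the two cells have the same column number. Thus $\tilde w$ is unrefuted exactly when $w$ encodes a compatible tiling. Lemma~\ref{lem:gadget} completes the proof.
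\end{proof}

\section{Discussions and Conclusions}
\label{sec:disc}

The attack pairs of~\cite{Source} generalize to attack strings, and the private sensors determine whether attack strings can be searched for effectively. For normal supervisors the decidable architectures are the tame ones. All of them are PSPACE-complete, as is the original problem of~\cite{Source}. For arbitrary supervisors the decidable architectures are the chains.

Finite memory always suffices, by Theorem~\ref{thm:char}. In the undecidable cases, however, the memory needed has no computable bound, because the success of a given finite-state team can be checked on a product automaton.

Our results have three limits. First, an architecture fixes only the private sensors. Fixing the attackable events as well, and who observes them, may give further decidable cases. Second, the degree of the polynomial in Theorem~\ref{thm:normal} depends on the architecture, and we do not know the exact complexity when a tame architecture is part of the input. Third, we have kept the goal of~\cite{Source}, namely that damage be reachable. The stronger damage-nonblocking goal of~\cite{LZS} is not in general witnessed by one string, and a classification for it needs other methods.

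\end{document}
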